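# The Limiting Distribution of the Stochastic Nesterov Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-time distribution of Nesterov's accelerated method when it is run with stochastic gradients, a constant learning rate and Nesterov's own momentum schedule. As the learning rate tends to zero, the law of the late iterates converges to an everywhere positive density that does not depend on the starting point. We characterize this density as the unique solution of the stationary equation of the order-2 stochastic modified equation, restricted to the first integrals of a Hamiltonian flow. The result holds in every dimension, for non-convex objectives and for discrete, state-dependent noise. It needs neither integrability nor ergodicity of the flow. In the limit, the mean variance of the stochastic gradient is exactly twice the mean squared gradient. If the noise covariance is proportional to the Hessian, the limit is a Gibbs measure, so the unmodified optimizer is a sampler.

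## 1. Introduction

Consider minimizing $f(x):=\mathbb E f_\gamma(x)$ over $\mathbb R^d$ using the gradients of $f_{\gamma_k}$, where $\gamma_0,\gamma_1,\dots$ are independent copies of $\gamma$. The stochastic version (SNAG) of the method of Nesterov (1983) is
$$
v_{k+1}=\hat\mu_kv_k-\eta\nabla f_{\gamma_k}(x_k+\eta\hat\mu_kv_k),\qquad x_{k+1}=x_k+\eta v_{k+1}. \tag{1.1}
$$
In this scaling the learning rate is $\eta^2$. Nesterov's schedule is $\hat\mu_k=\frac{k-1}{k+2}$, with $v_0=0$.

Li, Tai and E (2019) approximate (1.1) by stochastic modified equations (SMEs) for $O(\eta^{-1})$ steps. For constant momentum, they find that SNAG and momentum SGD have the same order-1 SME, while their order-2 SMEs differ in the sign of one Hessian term. For Nesterov's schedule they use the order-1 SME, and observe that the eventual fluctuations are large. This paper asks what the distribution of those fluctuations is.

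The answer is decided by the Hessian term. We prove that as $\eta\to0$ and $k\eta^2\to\infty$, at any relative speed, the law of $(x_k,v_k)$ converges to a positive density $\pi$. It depends only on $f$ and on the covariance $\Sigma(x)$ of $\nabla f_\gamma(x)$. In particular:

- Lowering the learning rate does not shrink the fluctuations, and the choice of initial basin is forgotten on the scale of $\eta^{-2}$ steps.
- In the limit, $\mathbb E\operatorname{Tr}\Sigma(x_k)=2\,\mathbb E|\nabla f(x_k)|^2$.
- If $\Sigma=\nabla^2f/b$ for a constant $b$, the limiting density of $x_k$ is proportional to $e^{-2bf}$.
- For the main quadratic model of Li, Tai and E, the limit is $\mathcal N(0,\frac12I)$, whatever the Hessian.

Sec. 2 discusses related work. Sec. 3 motivates and defines $\pi$, Sec. 4 proves the convergence theorem, and Sec. 5 computes $\pi$ in examples. The longer estimates are proved in the appendices.

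### 1.1 Notation

We write $z=(x,v)\in\mathbb R^{2d}$, and split multi-indices as $\alpha=(\alpha_x,\alpha_v)$. The norm and inner product of $L^2(\mathbb R^{2d})$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\phi\|_v:=\|\phi\|+\|\nabla_v\phi\|$. Positive constants $c,C$ may change from line to line. They never depend on $\eta$ or $k$, and $\eta$ is always sufficiently small.

## 2. Related work

The differential equation with friction $3/t$ is due to Su, Boyd and Candès (2016). Hessian-driven damping was studied by Alvarez et al. (2002), and identified in Nesterov's method by Shi et al. (2022) and, with noise, by Li, Tai and E (2019). Orvieto, Kohler and Lucchi (2019) observe that the stochastic equation without this term has growing variance. Feng et al. (2020) extend the SME of plain SGD to infinite horizons under strong convexity.

For momentum tending to one, the literature mainly gives bounds on the objective. Devolder, Glineur and Nesterov (2014) study error accumulation, and Gupta, Siegel and Wojtowytsch (2024) prove acceleration when the noise is smaller than the gradient. Results on stationary behavior concern constant momentum. They include variance formulas for quadratics (Mohammadi, Razaviyayn and Jovanović, 2021), contraction estimates (Wu, 2026) and fluctuation-dissipation identities (Yaida, 2019). The limiting loss in our quadratic example can be anticipated by sending the momentum to one in such variance formulas. Mandt, Hoffman and Blei (2017) use SGD as a sampler within an Ornstein–Uhlenbeck approximation, and Sharma (2026) builds a Nesterov-type sampler by injecting noise. We know of no earlier identification of the limiting law of (1.1) under Nesterov's schedule for non-quadratic objectives.

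Mathematically, ours is an averaging problem. The classical theory (Freidlin and Wentzell, 2012) and its Dirichlet form version (Barret and von Renesse, 2014) start from a given list of conserved quantities. No such list is available for a general $f$. We borrow the idea of using all first integrals of finite Dirichlet energy from work on elliptic diffusion with large drift (Berestycki, Hamel and Nadirashvili, 2005; Constantin et al., 2008).

The closest analytic work is Bedrossian and Liss (2021). They prove uniform density bounds and sharp relaxation rates for a class of hypoelliptic diffusions with small, balanced noise and dissipation. Our Prop. 6 is an estimate of that kind for a Markov chain whose law may be purely atomic, and we also identify the limit. To handle atoms we discard high frequencies, as in Edgeworth expansions for smooth test functions (Götze and Hipp, 1978). We also use Kato's inequality, Moser's logarithmic test function, and the two-copy criterion for weak mixing.

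## 3. The averaged modified equation

Let $\mathcal H(x,v):=f(x)+\frac12|v|^2$, and let $\Phi_t$ be the flow of $\dot x=v$, $\dot v=-\nabla f(x)$. It preserves $\mathcal H$ and Lebesgue measure.

### 3.1 Heuristic motivations

With $t=k\eta$, Nesterov's schedule supplies the friction $3/t$. The order-1 SME has no other dissipation, while the noise feeds energy into it at rate $\frac\eta2\operatorname{Tr}\Sigma$. It therefore predicts unbounded heating.

Now take the order-2 SME, drop the friction $3/t$, and use $x-\frac\eta2v$ as the position. Up to higher-order terms it becomes
$$
dX=V\,dt,\qquad dV=-\nabla f(X)\,dt-\eta\nabla^2f(X)V\,dt+\sqrt\eta\,\Sigma(X)^{1/2}dW .
$$
Its generator is that of $\Phi_t$ plus $\eta S$, where
$$
S:=-(\nabla^2f(x)\,v)\cdot\nabla_v+\tfrac12\operatorname{Tr}\big(\Sigma(x)\nabla_v^2\big).
$$
Damping and noise carry the same factor $\eta$, so they should balance at an energy of order one. The limiting density should be constant along the fast flow. Testing stationarity against a function $\phi$ that is also constant along the flow leaves $\int\pi\,S\phi=0$. We will show that these two conditions determine $\pi$.

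### 3.2 The mathematical framework

We allow any deterministic schedule with
$$
0\le\hat\mu_k\le1,\qquad 1-\hat\mu_k\le r/(k+1), \tag{3.1}
$$
where $r$ is fixed. This covers Nesterov's schedule, whose value at $k=0$ is irrelevant. The schedule may depend on $\eta$. So may the law of $(x_0,v_0)$, which is independent of $\{\gamma_k\}$. Put $\xi_\gamma:=\nabla f_\gamma-\nabla f$.

**Assumption 3.1.**

1. $f$ is smooth, $\nabla^2f$ is bounded, and $f(x)\ge c|x|^2-C$.
2. $\mathbb E\xi_\gamma(x)=0$, and $\mathbb E|\xi_\gamma(x)|^m\le C_m(1+|x|)^m$ for all $m\geq1$. Every mixed moment of $\xi_\gamma(x)$ is a smooth function of $x$.
3. $\Sigma(x):=\mathbb E\,\xi_\gamma(x)\xi_\gamma(x)^T$ is positive definite for every $x$.

This assumption is in force throughout. It allows finite sums. We never use that $\xi_\gamma$ is a gradient, so other unbiased gradient estimators are also covered.

**Definition 1.** Let $\mathcal I$ be the space of $u\in L^2_{\rm loc}(\mathbb R^{2d})$ with $\nabla_vu\in L^2_{\rm loc}$ and $u\circ\Phi_t=u$ a.e. for each $t$. Let $\mathcal I_c$ consist of its compactly supported elements. Set
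$$
\mathcal E(u,\phi):=\int\big(u\,\nabla^2f\,v+\tfrac12\Sigma\nabla_vu\big)\cdot\nabla_v\phi\;dz .
$$
An *equilibrium* is a probability density $\pi\in\mathcal I$ such that $\mathcal E(\pi,\phi)=0$ for all $\phi\in\mathcal I_c$.

We localize with functions of the energy. The sets $U_R:=\{\mathcal H<R\}$ are bounded and invariant. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $R\ge1$ put $\theta_R:=\zeta(\mathcal H/R)^p$, where the integer $p=p(d)$ is chosen in Appendix B. Integration by parts and Assumption 3.1 give
$$
\mathcal E(u,\phi)=-\int u\,S\phi\quad(\phi\in C_c^\infty),\qquad |S\theta_R|\le C\,\mathbf 1_{\{R\le\mathcal H\le2R\}} . \tag{3.2}
$$
Here $C$ is independent of $R$, because $|v|^2+|\Sigma|\le CR$ on $\{\mathcal H\le 2R\}$.

## 4. The convergence theorem

**Theorem 2.** *Suppose that the laws of $(x_k,v_k)$, for $k\ge0$ and small $\eta$, form a tight family. Then:*

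1. *There is exactly one equilibrium $\pi$, and $\pi>0$ a.e.*
2. *For every bounded continuous $g$,*
$$
\mathbb E\,g(x_k,v_k)\to\int g\,\pi\qquad\text{as }\eta\to0,\ k\eta^2\to\infty .
$$
3. *For such $g$, $\frac1n\sum_{k<n}g(x_k,v_k)\to\int g\,\pi$ in mean square as $\eta\to0$, $n\eta^2\to\infty$.*

Tightness follows from a condition at infinity, by a Lyapunov argument given in Appendix C.

**Proposition 3.** *Let $(x_0,v_0)$ be fixed. Suppose there are a positive definite matrix $H$ and $\delta>0$ such that, for all large $|x|$,*
$$
\nabla^2f(x)\succeq H,\qquad \operatorname{Tr}\Sigma(x)\le\nabla f(x)\cdot(\nabla f(x)+Hx)-\delta|x|^2 . \tag{4.1}
$$
*Then some moment of $(x_k,v_k)$ of order greater than $2$ is bounded uniformly in $k$ and $\eta$. Hence Thm. 2 applies, and its second part extends to continuous $g$ of quadratic growth.*

For example, (4.1) holds if $f$ is strongly convex outside a ball and $\Sigma$ is bounded. Inside the ball, $f$ may have any number of wells.

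The proof of Thm. 2 has three stages. We first prove uniqueness of the equilibrium. We then show that a smoothed law of the iterates obeys an approximate Fokker–Planck equation, with uniform bounds. Finally we pass to the limit, first for time averages and then for single iterates.

### 4.1 Uniqueness of the equilibrium

The noise acts only on $v$. The following lemma recovers the other directions from the flow.

**Lemma 4.** *Let $Y_tu:=[\nabla_v(u\circ\Phi_t)]\circ\Phi_{-t}$. For each $R$ there is $t_R\in(0,1]$ such that, for $t\in[t_R/2,t_R]$,*
$$
\nabla=A_t\nabla_v+B_tY_t\quad\text{on }U_R,
$$
*where $A_t,B_t$ are smooth matrices, bounded in $C^1(U_R)$ uniformly in $t$. In particular, $\|\nabla u\|_{L^2(U_R)}\le C_R\|\nabla_vu\|_{L^2(U_R)}$ for $u\in\mathcal I$.*

*Proof.* On the closure of $U_R$,
$$
\partial_v\Phi_t=(tI,I)+O(t^2). \tag{4.2}
$$
So the matrix taking $\nabla u$ to $(t^{-1}(Y_tu-\nabla_vu),\nabla_vu)$ is smooth and equal to $I+O(t)$. It is invertible for small $t$. The resulting identity between differential operators also holds on distributions. For $u\in\mathcal I$ we have $Y_tu=(\nabla_vu)\circ\Phi_{-t}$, which gives the last claim. ∎

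Let $\beta(s):=\sqrt{s^2+\epsilon^2}$. Suppose that $h,\nabla_vh\in L^2_{\rm loc}$, and that $\phi\ge0$ is bounded and compactly supported with $\|\phi\|_v<\infty$. Using $s\beta'-\beta=-\epsilon^2/\beta$ and integrating by parts in $v$, we obtain
$$
\begin{aligned}
\mathcal E(h,\phi\beta'(h))&=\mathcal E(\beta(h),\phi)+\tfrac12\int\phi\,\beta''(h)\,\nabla_vh^T\Sigma\nabla_vh+\int\phi\,\Delta f\,\frac{\epsilon^2}{\beta(h)}\\
&\ge\mathcal E(\beta(h),\phi)-C\epsilon\|\phi\|_{L^1}.
\end{aligned}\tag{4.3}
$$

**Lemma 5.** *There is at most one equilibrium, and any equilibrium is positive a.e.*

*Proof.* First let $0\le u\in\mathcal I$ satisfy $\mathcal E(u,\phi)=0$ for all bounded $\phi\in\mathcal I_c$. We claim that $u=0$ a.e. or $u>0$ a.e. Put $\ell:=\log(1+u/\epsilon)\in\mathcal I$ and test with $\theta_R^2/(u+\epsilon)$:
$$
\int\Big(\frac u{u+\epsilon}\nabla^2f\,v+\tfrac12\Sigma\nabla_v\ell\Big)\cdot\big(2\theta_R\nabla_v\theta_R-\theta_R^2\nabla_v\ell\big)=0 .
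$$
Young's inequality gives $\|\theta_R\nabla_v\ell\|\le C_R$, uniformly in $\epsilon$. By Lem. 4, $\nabla\ell$ is bounded in $L^2_{\rm loc}$. If $u$ vanishes on a set of positive measure, so does $\ell$, and Poincaré's inequality bounds $\ell$ in $L^2$ of every large ball. Letting $\epsilon\to0$ then forces $u=0$. This proves the claim, and with it positivity.

Now let $h$ be the difference of two equilibria. For bounded $0\le\phi\in\mathcal I_c$ we have $\phi\beta'(h)\in\mathcal I_c$, so the left side of (4.3) vanishes. Letting $\epsilon\to0$ gives $\mathcal E(|h|,\phi)\le0$.

For an arbitrary bounded $\phi\in\mathcal I_c$, apply this to $\|\phi\|_\infty\theta_R\pm\phi$ with $R$ large. Since $h\in L^1$, (3.2) gives $\mathcal E(|h|,\theta_R)\to0$ as $R\to\infty$. Hence $\mathcal E(|h|,\phi)=0$. The claim now applies to $u=|h|+h$, so $h\le0$ a.e. or $h>0$ a.e. As $\int h=0$, we conclude that $h=0$. ∎

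### 4.2 A Fokker–Planck equation for the iterates

Let $\nu_k$ be the law of $z_k:=(x_k-\frac\eta2v_k,\,v_k)$, and set
$$
c_k:=\frac{1-\hat\mu_k}{\eta^2}\le\frac r{k\eta^2},\qquad \Lambda:=\eta^{-3/5}.
$$
Fix a real, even Schwartz function $\chi$ whose Fourier transform is $1$ on $\{|\omega|\le1\}$ and $0$ on $\{|\omega|\ge2\}$. Define
$$
\rho_k:=\chi_\Lambda*\nu_k,\qquad \chi_\Lambda(z):=\Lambda^{2d}\chi(\Lambda z).
$$
The smoothing length $1/\Lambda$ lies between the size $\eta$ of one step and the spread $\sqrt\eta$ accumulated over $\eta^{-1}$ steps. The function $\rho_k$ may change sign. However, $\|\rho_k\|_{L^1}\le C$, and $\int g\rho_k-\int g\,d\nu_k\to0$ uniformly in $k$ for $g\in C_c^\infty$.

**Proposition 6.** *Fix $R\ge1$. Put $u_k:=\theta_R\rho_k$ and $\delta_k:=u_{k+1}\circ\Phi_\eta-u_k$. There are numbers $N_k\ge1+\|u_k\|_v$ such that, for $k\ge5\eta^{-2}$ and all $\phi$ with $\|\phi\|_v<\infty$,*
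$$
\|\delta_k\|\le C_R\,\eta^2\Lambda N_k, \tag{4.4}
$$
$$
\big|\langle\delta_k,\phi\rangle+\eta^2\mathcal E(\rho_k,\theta_R\phi)\big|\le C_R\,\eta^2(\eta\Lambda+c_k)N_k\|\phi\|_v, \tag{4.5}
$$
$$
\|u_k\|^2+\eta^2\sum_{k\le j\le k+\eta^{-2}}\big(N_j^2+\|u_j\|_{H^{1/2}}^2\big)\le C_R . \tag{4.6}
$$

The proof occupies Appendices A and B.

### 4.3 From time averages to single iterates

*Proof of Thm. 2.* We work along an arbitrary sequence $\eta\to0$, and use the following observation twice.

(∗) Suppose the functions $\phi_\eta$ are supported in a fixed compact set, $\|\phi_\eta\|_v\le C$, and $\|\phi_\eta\circ\Phi_\eta-\phi_\eta\|=o(\eta)$. Then every weak limit point belongs to $\mathcal I_c$.

Indeed, $\|\phi_\eta\circ\Phi_{m\eta}-\phi_\eta\|\to0$ for $m=\lfloor t/\eta\rfloor$, and we can pass to the limit against test functions.

**Step 1: time averages.** A *long window* is an interval of integers $W=W(\eta)$ with $\eta^2|W|\to\infty$ and $\eta^2\min W\to\infty$. A bar denotes the average over $k\in W$. By (4.4) and (4.6), for each $R$,
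$$
\|\bar u\|_v\le C_R,\qquad\|\bar u\circ\Phi_\eta-\bar u\|\le C_R\big(|W|^{-1}+\eta^2\Lambda\big)=o(\eta).
$$
So along a subsequence, $\bar\rho$ and $\nabla_v\bar\rho$ converge weakly in $L^2_{\rm loc}$ to $\pi$ and $\nabla_v\pi$, for some $\pi\in\mathcal I$. The tight measures $\bar\nu$ have the same limit, so $\pi$ is a probability density.

Let $\phi\in\mathcal I_c$ be supported in $U_R$. Then $\langle\delta_k,\phi\rangle=\langle u_{k+1}-u_k,\phi\rangle$, whose sum over $W$ is bounded. Summing (4.5) and dividing by $\eta^2|W|$ gives $\mathcal E(\bar\rho,\phi)\to0$. Thus $\pi$ is an equilibrium. Together with Lem. 5, this proves part 1, and shows that $\bar\nu\to\pi$ weakly for every long window.

**Step 2: most iterates.** Two independent runs form a single run of (1.1) in dimension $2d$, with objective $f(x)+f(x')$. This run satisfies Assumption 3.1 and is tight.

Its equilibrium is $\pi\otimes\pi$. To see this, let $\phi$ belong to the space $\mathcal I_c$ of the doubled system. Then
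$$
\phi_1:=\int\phi(\cdot,z')\pi(z')\,dz',\qquad\phi_2:=\int\phi(z,\cdot)\pi(z)\,dz
$$
belong to the original $\mathcal I_c$, because $\Phi_t$ preserves $\pi\,dz$. The doubled form at $(\pi\otimes\pi,\phi)$ equals $\mathcal E(\pi,\phi_1)+\mathcal E(\pi,\phi_2)=0$.

Applying Step 1 to both systems, with test functions $g$ and $g\otimes g$, we get
$$
\frac1{|W|}\sum_{k\in W}\Big|\int g\,d\nu_k-\int g\,\pi\Big|^2\to0\qquad(g\in C_c^\infty). \tag{4.7}
$$
Let $h_k:=\rho_k-\pi$. By (4.7) and dominated convergence, the frequencies $|\omega|\le K$ contribute $o(1)$ to the average of $\|\theta_Rh_k\|^2$. The remaining frequencies contribute at most $C_R/K$, by (4.6) and because $\theta_R\pi\in H^1$. So this average tends to zero.

Tightness and the bound $|\rho_k|\le|\chi_\Lambda|*\nu_k$ imply
$$
\kappa(R):=\sup_{\eta,k}\int_{\mathcal H\ge R}|h_k|\to0\qquad(R\to\infty).
$$
Therefore $e_k:=\|h_k\|_{L^1}$ satisfies $\bar e\to0$ on every long window.

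**Step 3: the error cannot grow.** Fix $T$. We claim that
$$
\limsup\,(e_k-e_l)\le0\quad\text{whenever } l\eta^2\to\infty,\ \ 0\le k-l\le T\eta^{-2}. \tag{4.8}
$$
Fix $R$ and $\epsilon$. Put $I_j:=\int\theta_R\beta(h_j)$ and $\phi_j:=\theta_R\beta'(h_j)$, and apply Prop. 6 at level $2R$. Then $\|\phi_j\|_v\le C_{R,\epsilon}N_j$. On the support of $\theta_R$ we have $h_{j+1}\circ\Phi_\eta=h_j+\delta_j$. Since $\beta''\le1/\epsilon$, (4.4) and (4.5) give
$$
\begin{aligned}
I_{j+1}-I_j&\le\langle\delta_j,\phi_j\rangle+\epsilon^{-1}\|\delta_j\|^2\\
&\le-\eta^2\mathcal E(h_j,\phi_j)-\eta^2\mathcal E(\pi,\phi_j)+o(\eta^2)N_j^2 ,
\end{aligned}
$$
uniformly for $l\le j<k$. We sum over these $j$ and treat the three terms in turn.

By (4.3) and (3.2), $-\mathcal E(h_j,\phi_j)\le C\kappa(R)+C_R\epsilon$, with $C$ independent of $R$.

The second terms sum to $-\mathcal E(\pi,\psi)$, where $\psi:=\eta^2\sum_j\phi_j$. By (4.6), $\|\psi\|_v$ is bounded. Also $\|\phi_{j+1}\circ\Phi_\eta-\phi_j\|\le\epsilon^{-1}\|\delta_j\|$, so $\|\psi\circ\Phi_\eta-\psi\|=O(\eta^2\Lambda)=o(\eta)$. By (∗) and the equilibrium equation, $\mathcal E(\pi,\psi)\to0$.

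The third terms sum to $o(1)$ by (4.6). Finally, $|I_j-e_j|\le\kappa(R)+C_R\epsilon$. Hence
$$
\limsup\,(e_k-e_l)\le C(1+T)\big(\kappa(R)+C_R\epsilon\big).
$$
Letting $\epsilon\to0$ and then $R\to\infty$ proves (4.8).

**Step 4: conclusion.** Suppose $e_k\ge2a>0$ along a sequence with $k\eta^2\to\infty$. By (4.8), for each fixed $T$ we eventually have $e_l\ge a$ for all $l\in[k-T\eta^{-2},k]$. This remains true if $T=T(\eta)\le k\eta^2/2$ tends to infinity slowly enough. We obtain a long window with $\bar e\ge a$, contradicting Step 2. So $e_k\to0$, and $\nu_k\to\pi$ weakly. Since $\eta v_k\to0$ in probability, part 2 follows.

For part 3 we may assume $1\le g\le2$. Write $g_k:=g(x_k,v_k)$ and $g_*:=\int g\pi$. Given $l=l(\eta)$, reweight the probability measure by $g_l/\mathbb Eg_l$. The process after time $l$ is again a tight run of (1.1), and its shifted schedule satisfies (3.1). Part 2, applied with and without the reweighting, gives
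$$
\mathbb E(g_l-g_*)(g_k-g_*)\to0\quad\text{whenever }(k-l)\eta^2\to\infty .
$$
Expanding the square of the time average finishes the proof. ∎

**Remark 7.** The scale $\eta^{-2}$ cannot be shortened. Under (4.1), Appendix C shows that $\limsup\mathbb E\mathcal H(x_k,v_k)\le\mathcal H(x_0,v_0)$ when $k\eta^2\to0$. A run started at rest at a global minimizer is then still concentrated near the minimizers.

## 5. Applications to the analysis of SNAG

### 5.1 A balance between gradient and noise

**Corollary 8.** *Under the hypotheses of Prop. 3, as $\eta\to0$ and $k\eta^2\to\infty$,*
$$
\frac{\mathbb E\operatorname{Tr}\Sigma(x_k)}{\mathbb E|\nabla f(x_k)|^2}\to2 .
$$

*Proof.* The density $\pi$ has finite second moments, and $|S(\theta_R\mathcal H)|\le C(1+|z|^2)$. Testing with $\theta_R\mathcal H$ and letting $R\to\infty$ gives
$$
\int\pi\,v^T\nabla^2f\,v=\tfrac12\int\pi\operatorname{Tr}\Sigma .
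$$
By invariance, the derivative of $\theta_R\,v\cdot\nabla f$ along $\Phi_t$ has zero mean under $\pi$. Letting $R\to\infty$ gives $\int\pi\,v^T\nabla^2f\,v=\int\pi|\nabla f|^2$. Now apply Prop. 3. ∎

### 5.2 Gibbs measures

**Corollary 9.** *If $\Sigma=\nabla^2f/b$ for a constant $b>0$, then $\pi\propto e^{-2b\mathcal H}$.*

*Proof.* This density belongs to $\mathcal I$ and satisfies $\pi\nabla^2f\,v+\frac12\Sigma\nabla_v\pi=0$. ∎

The hypothesis holds exactly in Monte Carlo maximum likelihood for an exponential family $e^{x\cdot y-A(x)}m(dy)$. There $f(x)=A(x)-x\cdot\bar y$, where $\bar y$ is the data mean. Estimating $\nabla A(x)$ by the mean of $b$ independent draws from the model gives $\Sigma=\nabla^2f/b$. Assumption 3.1 and (4.1) hold, for instance, when $m$ is a compactly supported probability measure convolved with $\mathcal N(0,I)$. In the limit, SNAG then samples the flat-prior posterior of $2b$ observations with mean $\bar y$.

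### 5.3 Quadratic objectives

**Corollary 10.** *Let $f(x)=\frac12x^THx$ and let $\Sigma$ be constant. Put $\bar\Sigma:=\sum_iP_i\Sigma P_i$, where the $P_i$ project onto the eigenspaces of the distinct eigenvalues $\lambda_i$ of $H$. From any fixed starting point, the limiting law of $x_k$ is $\mathcal N(0,\frac12H^{-2}\bar\Sigma)$.*

*Proof.* Condition (4.1) holds. The matrix $K:=2H\bar\Sigma^{-1}$ is positive definite and commutes with $H$. So $\pi\propto\exp(-\frac12v^TKv-\frac12x^THKx)$ belongs to $\mathcal I$, and $\pi Hv+\frac12\bar\Sigma\nabla_v\pi=0$. Since $\operatorname{Tr}((\Sigma-\bar\Sigma)K)=0$, integration by parts gives
$$
\mathcal E(\pi,\phi)=-\tfrac12\int\phi\,\pi\sum_{i\ne j}(P_iKv)^T\Sigma\,(P_jKv).
$$
Along the flow, $P_iKv$ oscillates with frequency $\sqrt{\lambda_i}$. Each summand thus has zero time average. For $\phi\in\mathcal I_c$ the product $\phi\pi$ is invariant, so the integral vanishes. ∎

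The main model of Li, Tai and E (2019) has $\Sigma=H^2$. So $x_k$ converges in law to $\mathcal N(0,\frac12I)$, and $\mathbb Ef(x_k)\to\frac14\operatorname{Tr}H$.

### 5.4 One-dimensional objectives

**Corollary 11.** *Let $d=1$, and suppose that $f$ has a single critical point. Under the hypothesis of Thm. 2, $\pi=P(\mathcal H)$, where*
$$
\frac{P'(E)}{P(E)}=-\frac{2\int f''(x)\sqrt{(E-f(x))_+}\,dx}{\int\Sigma(x)\sqrt{(E-f(x))_+}\,dx},\qquad E>\min f .
$$

*Proof.* Each level set of $\mathcal H$ is a single orbit. So $\pi=P(\mathcal H)$, with $P$ locally absolutely continuous on $(\min f,\infty)$. Testing with $\varphi(\mathcal H)$ gives $\int(Pf''+\frac12\Sigma P')\,v^2\varphi'(\mathcal H)\,dz=0$. Change variables from $v$ to $E=\mathcal H$, and note that $\varphi'\in C_c^\infty(\min f,\infty)$ is arbitrary. ∎

For example, take least squares with batch size $b\ge2$, so that $f_\gamma(x)=\frac1{2b}\sum_{i=1}^b(a_ix-y_i)^2$ with independent standard normal $a_i,y_i$. Then $\Sigma(x)=(1+2x^2)/b$ and (4.1) holds. The formula gives
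$$
\pi\propto\big(1+\tfrac12x^2+\tfrac12v^2\big)^{-2b}.
$$
The limit of $x_k$ is a scaled Student distribution with $4b-2$ degrees of freedom. Its polynomial tails persist although the learning rate tends to zero.

## 6. Conclusion

With Nesterov's schedule, the late iterates of SNAG have a non-degenerate limiting law as the learning rate vanishes. It is selected by the Hessian term of the order-2 SME, averaged over the first integrals of the Hamiltonian flow. Our proof uses compactness and gives no rate of convergence. It also requires smooth coefficients and non-degenerate noise, so interpolating models are not covered.

## Appendix A. Auxiliary results for the proof of Prop. 6

A family of functions is *regular* if it is bounded in $C^j$ on every compact set, for every $j$, uniformly in $\eta$ and all other parameters. A quantity is *negligible* if it is $O(\eta^m)$ for every $m$, with the same uniformity. Put
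$$
w(\alpha):=\max(3,\,|\alpha_v|+2|\alpha_x|),\qquad S_k:=S-c_k\,v\cdot\nabla_v .
$$

**Lemma 12.** *Fix $M\ge3$. For $k\ge\eta^{-2}$ there are regular real functions $c_{\alpha,k}$ such that*
$$
T_k:=I+\eta^2S_k+\sum_{1\le|\alpha|<M}\eta^{w(\alpha)}c_{\alpha,k}\,\partial^\alpha
$$
*satisfies, for every $R$ and every smooth $\psi$ supported in $U_R$,*
$$
\sup_z\big|\mathbb E[\psi(\Phi_{-\eta}z_{k+1})\mid z_k=z]-T_k\psi(z)\big|\le C_{R,M}\,\eta^M\|\psi\|_{C^M}.
$$

*Proof.* Here $0\le c_k\le r$. Given $z_k=(x,v)$, the gradient is evaluated at $y=x+\eta(\frac32-\eta^2c_k)v$. With $\xi:=\xi_{\gamma_k}(y)$,
$$
v_{k+1}=(1-\eta^2c_k)v-\eta\nabla f(y)-\eta\xi,\qquad z_{k+1}=\big(x+\tfrac\eta2(v+v_{k+1}),\,v_{k+1}\big).
$$
If $z\notin U_{R+1}$, reaching $U_R$ requires a step of length at least $c(1+|z|)$. By Markov's inequality this has probability $O(\eta^M)$, which proves the estimate for such $z$.

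Let $z\in U_{R+1}$, and put $q:=(0,(\nabla^2f(x)+c_k)v)$. Comparison with the Taylor expansion of the flow gives
$$
z_{k+1}=\Phi_\eta(z)-\eta^2q-(\tfrac12\eta^2\xi,\,\eta\xi)+\eta^3r_1(z),
$$
with $r_1$ regular. Since $\eta^{-1}(\Phi_{-\eta}-\mathrm{id})$ is regular,
$$
D:=\Phi_{-\eta}(z_{k+1})-z=-(0,\eta\xi)-\eta^2q+\eta^2B(z,\eta\xi)\,\xi+\eta^3r_2(z),
$$
with $B$ and $r_2$ regular.

Define $\tilde D$ by replacing $B$ with its Taylor polynomial of degree $M$ at $0$ in the second argument. On the event $\eta|\xi|\le1$ we have $|D-\tilde D|\le C|\eta\xi|^M$. The complement has probability $O(\eta^M)$. Also $\mathbb E|\tilde D|^M=O(\eta^M)$. Taylor's theorem therefore gives
$$
\mathbb E\psi(z+D)=\sum_{|\alpha|<M}\frac{\mathbb E\tilde D^\alpha}{\alpha!}\,\partial^\alpha\psi(z)+O(\eta^M\|\psi\|_{C^M}).
$$
As $\tilde D$ is a polynomial in $\xi$, each $\mathbb E\tilde D^\alpha$ is $\eta^{|\alpha_v|+2|\alpha_x|}$ times a regular function. The cases where this exponent is $1$ or $2$ are covered by $\mathbb E\tilde D=-\eta^2q$ and $\mathbb E\tilde D_v\tilde D_v^T=\eta^2\Sigma(x)$. Both identities hold up to $\eta^3$ times a regular function. ∎

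Next we show that $\nu_k$ has almost no Fourier mass in a band around $\Lambda$. Put $\Lambda_0:=\eta^{-11/20}$.

**Lemma 13.** *For $a\in C_c^\infty$, the quantity $\mathbb E[a(z_k)e^{i\omega\cdot z_k}]$ is negligible, uniformly for $k\ge2\eta^{-2}$ and $\Lambda_0\le|\omega|\le2\Lambda$.*

*Proof.* Let $a$ be supported in $U_R$. Let $m:=\lfloor t/\eta\rfloor$, for a small constant $t\le1$. For $0\le j\le m$ define $\varphi_j:=\omega\cdot\Phi_{j\eta}$ and $\Theta_j:=i\varphi_j-\Gamma_j$, where
$$
\Gamma_0:=0,\qquad\Gamma_{j+1}:=\Gamma_j\circ\Phi_\eta+s_j,\qquad s_j:=\tfrac12\eta^2\,\nabla_v\varphi_{j+1}^T\,\Sigma\,\nabla_v\varphi_{j+1}\ge0 .
$$
By (4.2), $\nabla_v\varphi_j=\omega_v+j\eta\,\omega_x+O(t^2|\omega|)$ uniformly on $U_R$. Summing gives $\Gamma_m\ge\eta(ct^3-Ct^5)|\omega|^2$. We fix $t$ so small that
$$
\Gamma_m\ge c\,\eta\Lambda_0^2=c\,\eta^{-1/10}\quad\text{on }U_R. \tag{A.1}
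$$

Fix any $M\geq3$ in Lem. 12. The functions $\varphi_j/\Lambda$ and $\Gamma_j/(\eta\Lambda^2)$ are regular. For every smooth $g$, the Leibniz rule gives
$$
T_{k-j-1}\big[(g\,e^{\Theta_j})\circ\Phi_\eta\big]=e^{\Theta_{j+1}}\big(I+\eta^{6/5}Q_j\big)(g\circ\Phi_\eta), \tag{A.2}
$$
where $Q_j$ is a differential operator of order less than $M$ with regular coefficients. Indeed, $I+\eta^2S_{k-j-1}$ produces the factor $1-s_j$, plus terms of sizes $\eta^2\Lambda$ and $\eta^3\Lambda^3$. Replacing $1-s_j$ by $e^{-s_j}$ costs $\eta^4\Lambda^4$. The other terms have size $\eta^{w(\alpha)}\Lambda^{|\alpha|}$. All these sizes are at most $(\eta\Lambda)^3=\eta^{6/5}$.

Define $a_j^0:=a\circ\Phi_{j\eta}$. For $1\le l\le M$, define
$$
a_0^l:=0,\qquad a_{j+1}^l:=a_j^l\circ\Phi_\eta+\eta\,Q_j(a_j^{l-1}\circ\Phi_\eta).
$$
Each $a_j^l$ is $\eta$ times a sum of at most $1/\eta$ terms transported by the flow. By induction on $l$, these functions are regular and supported in $U_R$.

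Put $\psi_j:=e^{\Theta_j}\sum_{l=0}^M\eta^{l/5}a_j^l$, so that $\psi_0=ae^{i\omega\cdot z}$ and $\|\psi_j\|_{C^M}\le C\Lambda^M$. By (A.2),
$$
T_{k-j-1}(\psi_j\circ\Phi_\eta)=\psi_{j+1}+O(\eta^{M/5}).
$$
Applying Lem. 12 a total of $m$ times gives $\mathbb E\psi_0(z_k)=\mathbb E\psi_m(z_{k-m})+O(\eta^{M/5-1})$. By (A.1), $\psi_m$ is negligible. Since $M$ is arbitrary, the lemma follows. ∎

## Appendix B. Proof of Prop. 6

Constants may depend on $R$, and $k\ge2\eta^{-2}$ throughout.

**Step 1: functions without high frequencies.** Call a family $\psi$ *slow of order $n$* if it is supported in a fixed compact set and $\|\psi\|_{C^j}\le C_j\Lambda_0^{n+j}$ for all $j$. Multiplication by regular functions and composition with $\Phi_{\pm\eta}$ preserve the order. Differentiation raises it by one.

Since $\Lambda_0/\Lambda=\eta^{1/20}$, the part of a slow function at frequencies $|\omega|\ge\Lambda$ is negligible in every Sobolev norm. Hence, up to negligible errors,
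$$
\int\psi\rho_k=\mathbb E\psi(z_k),\qquad\|\partial^\alpha\psi\|\le\Lambda^{|\alpha|}\|\psi\| . \tag{B.1}
$$

For $a\in C_c^\infty$, the function $a\rho_k$ is slow of order $2d$. To see this, take $a'\in C_c^\infty$ equal to $1$ near the support of $a$. On that support, $\rho_k-\chi_\Lambda*(a'\nu_k)$ is negligible with all its derivatives, by the decay of $\chi$. The Fourier transform of $\chi_\Lambda*(a'\nu_k)$ is bounded and vanishes for $|\omega|\ge2\Lambda$. By Lem. 13 it is negligible for $|\omega|\ge\Lambda_0$. Fourier inversion gives the claim.

**Step 2: the equation.** Let $\mathcal R_k:=\rho_{k+1}\circ\Phi_\eta-T_k^*\rho_k$, where $T_k^*$ is the formal adjoint. Since $w(\alpha)\ge|\alpha|$, the function $\psi:=a^2\mathcal R_k$ is slow of order $2d$ for every $M$. By (B.1) and Lem. 12,
$$
\|a\mathcal R_k\|^2=\int(\psi\circ\Phi_{-\eta})\rho_{k+1}-\int(T_k\psi)\rho_k\le C\eta^M\Lambda_0^{M+2d}.
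$$
Fix $M=M(d)$ so that the right side is $O(\eta^6)$. Set $p:=(2d+1)M$, write $\theta=\theta_R$, and define
$$
\sigma_k:=\zeta(\mathcal H/R)^{p-M}\rho_k,\qquad N_k:=1+\|\sigma_k\|+\|\nabla_vu_k\| .
$$
We claim that
$$
\delta_k=\eta^2\big(\theta S_k^*\rho_k+\nabla_v\cdot F_k+F_k'\big),\qquad\|F_k\|+\|F_k'\|\le C\eta\Lambda N_k, \tag{B.2}
$$
with $F_k$ slow.

The residual $\eta^{-2}\theta\mathcal R_k$ goes into $F_k'$. The other terms to be accounted for are $\pm\eta^{w(\alpha)-2}\theta\,\partial^\alpha(c_{\alpha,k}\rho_k)$. By the Leibniz rule,
$$
\theta\,\partial^\alpha(c_{\alpha,k}\rho_k)=\partial^\alpha(c_{\alpha,k}u_k)+\sum_{\alpha'<\alpha}\partial^{\alpha'}(c'_{\alpha'}\sigma_k),
$$
with $c'_{\alpha'}$ regular. In each term that contains a $v$-derivative, keep one outside, as part of $\nabla_v\cdot F_k$. If the first term contains a second $v$-derivative, let it act on $c_{\alpha,k}u_k$. In every term, at most
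$$
|\alpha_x|+(|\alpha_v|-2)_+\le w(\alpha)-2
$$
derivatives remain, and they act on a slow function of norm at most $CN_k$. By (B.1) the contribution is at most $C(\eta\Lambda)^{w(\alpha)-2}N_k\le C\eta\Lambda N_k$. This proves (B.2).

Next,
$$
\theta S_k^*\rho_k=\nabla_v\cdot\big(u_k(\nabla^2f+c_k)v+\tfrac12\Sigma\nabla_vu_k-\rho_k\Sigma\nabla_v\theta\big)+\rho_kS_k\theta .
$$
So (B.1) and (B.2) give (4.4). Pairing (B.2) with $\phi$ gives
$$
\big|\langle\delta_k,\phi\rangle+\eta^2\mathcal E(\rho_k,\theta\phi)\big|\le C\eta^2\big(\eta\Lambda N_k+c_k\|\sigma_k\|\big)\|\phi\|_v, \tag{B.3}
$$
which implies (4.5).

**Step 3: an energy inequality.** Since $\Sigma$ is uniformly positive definite on compact sets,
$$
\begin{aligned}
\mathcal E(\rho_k,\theta u_k)&=\int\big(u_k\nabla^2f\,v+\tfrac12\Sigma(\nabla_vu_k-\rho_k\nabla_v\theta)\big)\cdot(\nabla_vu_k+\rho_k\nabla_v\theta)\\
&\ge c\|\nabla_vu_k\|^2-C\|\sigma_k\|^2 .
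\end{aligned}
$$
Expand $\|u_{k+1}\|^2=\|u_k+\delta_k\|^2$, and use (4.4) and (B.3) with $\phi=u_k$. As $\eta\Lambda\to0$ and $c_k\le r$, we obtain
$$
\|u_{k+1}\|^2+c\eta^2N_k^2\le\|u_k\|^2+C\eta^2(1+\|\sigma_k\|^2). \tag{B.4}
$$

**Step 4: regularity in $x$.** Let $k\ge3\eta^{-2}$ and $m:=\lfloor t_{3R}/\eta\rfloor$. Put $t:=m\eta$ and $\tilde u:=u_{k-m}\circ\Phi_{-t}$. Then $\|Y_t\tilde u\|\le N_{k-m}$, and (4.4) gives
$$
\|u_k-\tilde u\|\le C\eta^2\Lambda\sum_{j=1}^mN_{k-j}.
$$
By Lem. 4, $\nabla u_k=A_t\nabla_vu_k+B_tY_t\tilde u+B_tY_t(u_k-\tilde u)$. Writing the last term in divergence form gives $\nabla u_k=G_1+\nabla\cdot G_2$, with
$$
\|G_1\|\le C(N_k+N_{k-m}),\qquad\|G_2\|\le C\|u_k-\tilde u\|.
$$
For $1\le|\omega|\le\Lambda$ it follows that $|\omega|^{1/2}|\hat u_k|\le|\hat G_1|+\Lambda^{1/2}|\hat G_2|$. Higher frequencies are negligible, and $\eta\Lambda^{3/2}\le1$. Therefore
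$$
\|u_k\|_{H^{1/2}}^2\le C\Big(N_k^2+N_{k-m}^2+\eta\sum_{j=1}^mN_{k-j}^2\Big). \tag{B.5}
$$

Put $s:=4d/(2d+1)<2$. Our choice of $p$ gives $\sigma_k^2=|u_k|^s|\rho_k|^{2-s}$. Hölder's inequality, the bound on $\|\rho_k\|_{L^1}$ and the embedding $H^{1/2}(\mathbb R^{2d})\subset L^{4d/(2d-1)}$ yield
$$
\|\sigma_k\|^2\le C\|u_k\|_{H^{1/2}}^{s}. \tag{B.6}
$$

**Step 5: closing the estimate.** Fix $k_0\ge3\eta^{-2}$. Put $n:=4d+2$ and $\tau_j:=\eta+\eta^2(j-k_0)$. Step 1 gives the crude bound $\eta^nN_j^2\le C$.

Let $l\geq k_0$ satisfy $\tau_l\le4$. Multiply (B.4) at index $j$ by $\tau_{j+1}^n$, and sum over $k_0\le j<l$. Using $\|u_j\|\le\|\sigma_j\|$, then (B.6) and Young's inequality, we get for every $\epsilon>0$
$$
\begin{aligned}
\tau_l^n\|u_l\|^2+c\eta^2\sum_j\tau_j^nN_j^2&\le C+C\eta^2\sum_j\tau_j^{n-1}\|\sigma_j\|^2\\
&\le C_\epsilon+\epsilon\eta^2\sum_j\tau_j^n\|u_j\|_{H^{1/2}}^2 .
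\end{aligned}
$$
The last step uses $2(n-1)/s\ge n$.

Over $m$ steps, $\tau_j$ changes by at most a factor $2$. Indices below $k_0$ enter (B.5) only with weights at most $(2\eta)^n$, and there the crude bound applies. Hence
$$
\eta^2\sum_j\tau_j^n\|u_j\|_{H^{1/2}}^2\le C+C\eta^2\sum_j\tau_j^nN_j^2 .
$$
For small $\epsilon$, these inequalities bound $\tau_l^n\|u_l\|^2$ and both weighted sums by a constant. Taking $k_0=k-\lceil\eta^{-2}\rceil$ gives (4.6). ∎

## Appendix C. Proof of Prop. 3

Let $G_0(x):=\sqrt{1+|x|^2}$. Its Hessian is positive definite, so there is $K\ge0$ with $\nabla^2f\succeq H-K\nabla^2G_0$ everywhere. For a small fixed $\epsilon>0$, put
$$
G:=KG_0-\tfrac{1-\epsilon}4x^THx,\qquad V(x,v):=C_0+\mathcal H(x,v)-\eta\,v\cdot\nabla G(x).
$$
For large $C_0$ and small $\eta$, $V$ is comparable to $1+|x|^2+|v|^2$.

A step of (1.1) consists of the map $v\mapsto\hat\mu_kv$, followed by a step with momentum $1$. For the first part,
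$$
V(x,\hat\mu_kv)-V(x,v)\le(1-\hat\mu_k)\big(-\tfrac12|v|^2+\eta|v||\nabla G|\big)\le\frac{C\eta^2}{k+1}V(x,v). \tag{C.1}
$$

The second part maps $(x,v)$ to $(y-\eta^2g,\,v-\eta g)$, where $y=x+\eta v$ and $g=\nabla f(y)+\xi_\gamma(y)$. The Hessians of $f$ and $G$ are bounded, so the change in $V$ is
$$
\Delta V=J-\eta\,v\cdot\xi_\gamma(y)+\eta^2\big(\tfrac12|g|^2-g\cdot\nabla f(y)+g\cdot\nabla G(y)\big)+O\big(\eta^3(|v|^2+|g|^2)\big).
$$
Here
$$
\begin{aligned}
J&:=f(y)-f(x)-\eta v\cdot\nabla f(y)-\eta v\cdot(\nabla G(y)-\nabla G(x))\\
&=-\eta^2\int_0^1v^T\big(s\nabla^2f+\nabla^2G\big)(x+s\eta v)\,v\,ds\;\le\;-\tfrac\epsilon2\eta^2\,v^THv .
\end{aligned}
$$
The expectation of the bracket multiplying $\eta^2$ in $\Delta V$ is
$$
\tfrac12\big(\operatorname{Tr}\Sigma(y)-|\nabla f(y)|^2-(1-\epsilon)\nabla f(y)\cdot Hy\big)+O(1+|y|).
$$
By (4.1), this is at most $C-\frac\delta4|y|^2$ when $\epsilon$ is small. Thus
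$$
\mathbb E\Delta V\le\eta^2(C-cV),\qquad\mathbb E(\Delta V)^2\le C\eta^2V^2 . \tag{C.2}
$$

For $1<q\le2$ and $t\ge-1$ we have $(1+t)^q\le1+qt+(q-1)t^2$. Apply this with $t=\Delta V/V$ and $q$ close to $1$. Writing $V_k:=V(x_k,v_k)$ and using (C.1) and (C.2), we get
$$
\mathbb EV_{k+1}^q\le(1-c\eta^2)\Big(1+\frac{C\eta^2}{k+1}\Big)\mathbb EV_k^q+C\eta^2 .
$$
After a number of steps independent of $\eta$, the prefactor is at most $1-c\eta^2/2$. So $\mathbb EV_k^q$ is uniformly bounded. This gives tightness, and uniform integrability of functions of quadratic growth.

Finally, (C.1) and (C.2) give $\mathbb EV_k\le e^{Ck\eta^2}V_0$, which implies the bound in Remark 7. ∎
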